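# The linear programming gap of layered graph models for hop-constrained and diameter-constrained spanning trees with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In experiments, the directed cut model on a layered graph almost always gives an optimal linear programming bound for the hop-constrained minimum spanning tree problem. We determine the asymptotic value of this bound on complete graphs with independent uniform or exponential edge costs, for all hop limits $H\ge2$ with $|H-\log_2\log n|\to\infty$. For fixed $H$, the ratio of the optimum to the bound converges in probability to a constant $\gamma_H>1$, given by a variational formula. These constants increase strictly to $\sqrt2$. The ratio tends to $\sqrt2$ when $H\to\infty$ below the threshold $\log_2\log n$, and to 1 above it. The older flow and jump models have the same limits. Below the threshold, with high probability, every branch-and-bound tree that uses the layered graph bound and branches on arc variables has at least $2^{n^\alpha}$ leaves, for any fixed $\alpha<1/4$. For diameters $D\ge4$ in the corresponding range, we show that the ratio for the diameter-constrained model stays away from 1, and tends to $\sqrt2$ if $D\to\infty$.

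**Keywords** Hop constraints · Layered graphs · Integrality gap · Probabilistic analysis · Branch-and-bound

**Mathematics Subject Classification** 90C27 · 90C57 · 05C80

## 1 Introduction

An instance of the hop-constrained minimum spanning tree problem (HMSTP) consists of a complete graph on $V=\{0,1,\dots,n\}$, edge costs $c_e$ and an integer $H$. It asks for a cheapest spanning tree in which every node is at most $H$ edges away from the root 0. The diameter-constrained problem (DMSTP) has no root, and limits every path of the tree to $D$ edges.

Gouveia, Simonetti and Uchoa [8] wrote both problems as Steiner tree problems on layered graphs. Their directed cut model, Hop-Cut, is at least as strong as the flow model Hop-MCF [7], which is at least as strong as the model Jump [4]. The Hop-Cut bound was optimal in all twelve of their HMSTP tests with random costs. Hop-MCF gave the same bound in five of the six such tests where the two were compared. We ask whether these two observations persist as $n$ grows, when the costs are independent and uniform on $[0,1]$, or exponential with mean 1.

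The integer optimum is well understood in this setting. Without hop constraints it tends to $\zeta(3)$ (Frieze [6]). Bayati et al. [3] studied bounded depth by the cavity method. Angel, Flaxman and Wilson [2] located a threshold at $H=\log_2\log n$ and determined the optimum on both sides of it. These works do not treat relaxations. The directed cut relaxation of the directed Steiner tree problem has a polynomial gap in the worst case [9], but this says nothing about typical costs.

The closest analysis of a relaxation that we know is that of Ahn, Cooper, Cornuéjols and Frieze [1] for the $k$-median problem. For uniform random costs, with $k\to\infty$ and $k=o(n/\log n)$, they showed that the linear programming bound is asymptotically half of the optimum. They also gave superpolynomial lower bounds for branch-and-bound. The same saving is available in the last layer of a hop-constrained tree, if the preceding layer is spread over many nodes of small weight. Here, however, those nodes must be supplied from a single root through all the earlier layers, and spreading them has a price.

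We solve this trade-off, and find that the second observation persists while the first does not. Below the threshold, the three models have the same asymptotic value, and it falls short of the optimum by a factor $\gamma_H$. This factor *increases* as the hop limit is relaxed: it exceeds 1.10, 1.20 and 1.27 for $H=3,4,5$, and tends to $\sqrt2$. Above the threshold the gap disappears. The random HMSTP tests of [8] have $n\le80$ and $H\ge3>\log_2\log80$, so they do not conflict with these results.

Section 2 recalls the models and states the limit theorem. Sections 3 and 4 prove its two halves. Section 5 treats branch-and-bound, Sect. 6 treats the DMSTP, and Sect. 7 lists what remains open. The constants $\gamma_H$ are estimated in the appendix.

## 2 The three models and their common limit

Each edge is replaced by two arcs of the same cost, and $x_{i0}=0$ for all $i$. The layered graph has the root 0 and nodes $(j,h)$ for $j\ne0$ and $1\le h\le H$. An arc $(0,j)$ has one copy, which enters $(j,1)$. Any other arc $(i,j)$ has copies from $(i,h-1)$ to $(j,h)$ for $2\le h\le H$. Free arcs lead from $(j,h)$ to $(j,H)$. The three relaxations minimize $cx$ over $0\le x\le1$ under the following conditions.

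**Model Hop-Cut.** Each $x_{ij}$ can be divided among the copies of $(i,j)$ so that every directed cut separating 0 from a node $(j,H)$ has capacity at least 1.

**Model Hop-MCF.** For each $j\ne0$ separately, there is a unit flow from 0 to $(j,H)$ whose total on the copies of any arc $e$ is at most $x_e$.

**Model Jump.** The arcs entering any nonempty set $S\subseteq V\setminus\{0\}$ have total value at least 1. For every partition of $V$ into nonempty sets $S_0=\{0\},S_1,\dots,S_{H+1}$, so do the arcs that lead from some $S_a$ to some $S_b$ with $b\ge a+2$.

Our results hold with or without the indegree equations
$$\sum_i x_{ij}=1,\qquad j\ne0. \tag{1}$$

Put
$$K=2^{H-1}-1,\qquad q=\frac{K+1}{K},\qquad \tau=\Big(\frac{2^Kn}{K+1}\Big)^{1/(2K+1)},\qquad \mu=\frac n\tau .$$
The scale $\tau$ lies between $n^{1/(2^H-1)}$ and $\sqrt2$ times that number. We call $H=H(n)$ *short* if $H\ge2$ and $\log_2\log n-H\to\infty$. In that case $\tau\to\infty$, $\mu=\Omega(n^{2/3})$ and $K=O(\log n)$. Logarithms are natural unless marked, and "whp" means with probability tending to 1.

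We use two results from [2, Theorems 1.5 and 1.6], valid for both cost distributions. If $H-\log_2\log n\to\infty$, the ratio of the optimum OPT to the cost of a minimum spanning tree tends to 1 in probability. If $H$ is short, then whp
$$\mathrm{OPT}=(1+o(1))\,(1+1/q)\,\tau . \tag{2}$$

A *$k$-profile* is a vector $\nu_1\ge\dots\ge\nu_k\ge0$. We identify it with the step function equal to $\nu_a$ on the cell $[(a-1)/k,a/k)$. Let $Y_t$ be the compound Poisson process that starts at 0 and makes jumps of size $a/k$ at rate $\nu_a-\nu_{a+1}$, where $\nu_{k+1}=0$. Define
$$\Psi(\nu)=\int_0^\infty \mathbb E(1-Y_t)_+\,dt,\qquad J(\nu)=\frac1q\int_0^1\nu(y)^q\,dy+\Psi(\nu).$$
Let $J^*$ be the infimum of $J$ over all $k$ and all $k$-profiles, and put
$$\gamma_H=(1+1/q)/J^* .$$

A profile describes a solution in which about $\mu\nu(y)$ nodes appear in layer $H-1$ with weight above $y$. The two terms of $J$ will be the costs of the first $H-1$ layers and of the last layer, in units of $\tau$. The profile $\nu\equiv1$ has $J=1+1/q$, in agreement with (2). In particular $J^*<2$.

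**Theorem 1** *Let $H$ be short and let $z$ be the value of any of the three relaxations. Then $z/\tau-J^*\to0$ and $\mathrm{OPT}/z-\gamma_H\to0$ in probability.*

The next theorem is proved in the appendix.

**Theorem 2** *For every $H\ge2$,*
$$\frac{2^K}{K+1}<\gamma_H^{\,2K+1}\le\frac{2^{K+1}}{K+2}.$$
*Moreover $1<\gamma_2<\gamma_3<\cdots$ and $\gamma_H\to\sqrt2$.*

**Table 1** Bounds on $\gamma_H$ from Theorem 2, rounded outwards

| $H$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| Strict lower bound | 1 | 1.104 | 1.203 | 1.278 | 1.331 | 1.385 |
| Upper bound | 1.101 | 1.181 | 1.251 | 1.306 | 1.346 | 1.390 |

**Corollary 1** *For each of the three relaxations, $\mathrm{OPT}/z$ converges in probability to $\gamma_H$ if $H\ge2$ is fixed, to $\sqrt2$ if $H$ is short and $H\to\infty$, and to 1 if $H-\log_2\log n\to\infty$.*

The last case follows at once from [2]. All three models imply the directed cut constraints of the original graph, so $z$ is at least the cost of a minimum spanning tree by Edmonds' theorem [5].

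If $c_e$ is exponential, then $1-e^{-c_e}$ is uniform and no larger than $c_e$. It therefore suffices to prove lower bounds for uniform costs and upper bounds for exponential costs. From now on $H$ is short, and implied constants do not depend on $H$.

Both bounds use the numbers
$$d_h(p)=2\,(p\tau^2/2)^{2^{H-1-h}},\qquad 0\le h\le H-1 .$$
For $p=1$ and $h\ge1$, these are the ratios of successive level sizes in the greedy tree of [2]. Direct substitution gives
$$d_{h-1}=\frac{d_h^2}2,\qquad d_{H-1}=p\tau^2,\qquad d_0=\frac{n\tau p^{K+1}}{K+1},\qquad d_1\cdots d_{H-1}=p^K\mu. \tag{3}$$

## 3 Bounding the three models from below

In this section the costs are uniform.

### 3.1 A common consequence of the models

With the DMSTP in mind, we allow the root to be fractional. Let $x\ge0$ be a vector on the arcs, and let $\sigma\in[0,1]^V$ satisfy $\sum_i\sigma_i\le2$. A set $F$ of nodes and arcs *blocks* a directed path if it contains the first node or some arc of the path. The pair $(\sigma,x)$ is *covering* if $\sigma(F)+x(F)\ge1$ whenever, for some node $j$, the set $F$ blocks all paths with at most $H$ arcs that end at $j$. The path with no arcs is included.

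Let $\sigma$ be the indicator of the root. Then every solution of the three relaxations gives a covering pair. For Hop-Cut and Hop-MCF, decompose a unit flow to $(j,H)$ into paths. Each projects to a walk from 0 to $j$ with at most $H$ arcs, and so uses an arc of $F$ unless $0\in F$.

For Jump, suppose $0\notin F$ and delete the arcs of $F$. For $a\le H$, let $S_a$ consist of the nodes at distance $a$ from 0. Let $S_{H+1}$ consist of the remaining nodes, among them $j$. If all these sets are nonempty, $F$ contains a jump. Otherwise it contains a cut.

Define
$$g^0=\sigma,\qquad g^h_j=\min\Big\{1,\ \sigma_j+\sum_{i\ne j}\min(x_{ij},g_i^{h-1})\Big\}.$$

**Lemma 1** *If $(\sigma,x)$ is covering, then $g^H_j=1$ for all $j$.*

*Proof* We show by induction on $h$ that if $g_j^h<1$, then some set $F$ of weight at most $g_j^h$ blocks all paths with at most $h$ arcs that end at $j$. Put $j$ in $F$, which settles the case $h=0$. For $h\ge1$ and each $i\ne j$, add the arc $(i,j)$ if $x_{ij}\le g_i^{h-1}$. Otherwise $g_i^{h-1}\le g_j^h<1$, and we add the set obtained for $i$ and $h-1$. For $h=H$, such a set contradicts the covering property. □

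We write $g=g^{H-1}$. For a constant $M\ge8$, we split the costs as $c=c^++c^-$, where $c^-_{ij}=\min(c_{ij},M/\mu)$. The part $c^+$ will pay for the first $H-1$ layers and $c^-$ for the last one.

### 3.2 The first $H-1$ layers

In Hop-MCF and Jump, the same capacity may be used in several layers. We avoid counting it twice by charging each layer to a different range of costs.

**Lemma 2** *Fix $0<\varepsilon\le1/4$, $M\ge8$ and $L\ge1$. Whp, for all pairs $(\sigma,x)$ and all nonincreasing functions $p:[0,1]\to[1/L,L^{1/K}]$,*
$$(1+2\varepsilon)\,c^+x\ \ge\ \frac\tau\mu\sum_i\int_0^{g_i}p(y)\,dy-\frac{\tau}{K+1}\sum_i\int_0^{\sigma_i}p(y)^{K+1}dy-o(1).$$

*Proof* Put $u_h(y)=d_h(p(y))/n$ and $\bar u_h=d_h(L^{1/K})/n$. Let $b_H=M/\mu$, and let $b_h=b_{h+1}+\bar u_h$ for $1\le h<H$. We have $nb_H=M\tau$ and $d_{H-1}(1/L)=\tau^2/L$. For $h<H-1$ and large $n$ we also have $d_{h+1}(L)/d_h(1/L)\le2L^3/\tau^2$. Hence
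$$b_{h+1}=o(u_h(y))\quad\text{uniformly in }h,\ y\text{ and }p. \tag{4}$$
By (3), $b_1=O(\sqrt{\tau/n})=o(1)$. The charges
$$c^h_{ij}=\big(\min(c_{ij},b_h)-b_{h+1}\big)_+,\qquad 1\le h<H,$$
sum to at most $c_{ij}^+$.

Let $\deg_i(t)$ count the edges at $i$ of cost at most $t$, and put
$$Z_i^h=\sup_{t\ge b_{h+1}}\big(\deg_i(t)-(1+\varepsilon)nt\big)_+ .$$
With $t_l=(1+\varepsilon/3)^l\,b_{h+1}$, monotonicity gives
$$Z_i^h\le\sum_{l\ge1}\big(\deg_i(t_l)-(1+\varepsilon/2)nt_l\big)_+ .$$
Use $w_+\le e^{sw}/s$ with $s=\varepsilon/4$, together with the binomial moment generating function. This shows that the $l$th term has mean at most $(4/\varepsilon)e^{-\varepsilon^2nt_l/16}$. Thus $\mathbb EZ_i^h=O(e^{-\varepsilon^2nb_{h+1}/16})$.

Now $n\bar u_h\le L(nb_{h+1})^2$. The numbers $nb_{h+1}$ are at least $M\tau$, and they at least double when $h$ decreases by 1. By Markov's inequality, whp
$$\sum_{h=1}^{H-1}\bar u_h\sum_iZ_i^h=o(1). \tag{5}$$

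The rest is deterministic. For $u=u_h(y)\le b_h-b_{h+1}$,
$$\begin{aligned}\sum_{j\ne i}\big(u-(1+2\varepsilon)c^h_{ij}\big)_+&\le\int_0^u\deg_i\Big(b_{h+1}+\frac s{1+2\varepsilon}\Big)ds\\&\le(1+\varepsilon)nb_{h+1}u+\frac{1+\varepsilon}{1+2\varepsilon}\,\frac{nu^2}2+uZ_i^h\\&\le u_{h-1}(y)+\bar u_hZ_i^h .\end{aligned} \tag{6}$$
The last step uses (4) and $nu^2/2=u_{h-1}(y)$.

Let $W_h(w)=\int_0^wu_h(y)\,dy$. This function is increasing and concave, with $W_h(0)=0$. Writing $X_{ij}=\min(x_{ij},g_i^{h-1})$, we obtain
$$W_h(g^h_j)\le W_h(\sigma_j)+\sum_{i\ne j}W_h(X_{ij}),$$
$$W_h(X_{ij})\le(1+2\varepsilon)c^h_{ij}x_{ij}+\int_0^{g_i^{h-1}}\big(u_h(y)-(1+2\varepsilon)c^h_{ij}\big)_+dy .$$
Summing over $i$ and $j$ and applying (6) gives
$$\sum_jW_h(g_j^h)\le\sum_iW_{h-1}(g_i^{h-1})+(1+2\varepsilon)c^hx+2\bar u_h+\bar u_h\sum_iZ_i^h .$$
Add these inequalities for $h=1,\dots,H-1$. The last two terms contribute $o(1)$, by (5) and $b_1=o(1)$. Substituting $d_{H-1}$ and $d_0$ from (3) proves the lemma. □

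### 3.3 The last layer

For any $g\in[0,1]^V$, put
$$\varphi_j(g)=\int_0^{M/\mu}\Big(1-\sum_{i\ne j:\ c_{ij}\le t}g_i\Big)_+dt .$$
For a covering pair, Lemma 1 gives
$$1\le\sigma_j+\sum_{i:\,c_{ij}\le t}g_i+\sum_{i:\,c_{ij}>t}x_{ij}$$
for all $j$ and $t$. Integrating over $t$ and summing over $j$, we get
$$c^-x\ge\sum_j\varphi_j(g)-2M/\mu. \tag{7}$$

Let $\Psi_M$ be defined like $\Psi$, with the integral restricted to $[0,M]$. Write $m=\int_0^1\nu$. Since $\mathbb EY_t=mt$ and $1-e^{-y}\ge y/2$ on $[0,1]$,
$$(1-mt)_+\le\mathbb E(1-Y_t)_+\le\mathbb Ee^{-Y_t}\le e^{-mt/2}. \tag{8}$$
For fixed $k$ and $M$, a coupling of the Poisson processes shows that $\Psi_M$ is Lipschitz in $(\nu_1,\dots,\nu_k)$. By (8), $\Psi$ is then continuous at every nonzero $k$-profile.

We associate with $g$ the $k$-profile
$$\nu^g_a=\frac k\mu\sum_i\operatorname{length}\Big([0,g_i]\cap\Big[\frac{a-1}k,\frac ak\Big]\Big),$$
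so that $\int\nu^g=\sum_ig_i/\mu$.

**Lemma 3** *Fix $M$ and $k\ge2$. Whp, every $g\in[0,1]^V$ with $\sum_ig_i\le5\mu$ satisfies*
$$\sum_j\varphi_j(g)\ge\tau\Big(\Psi_M(\nu^g)-M\sqrt{2/k}-o(1)\Big).$$

*Proof* First fix a vector $\tilde g\in[0,1]^V$ whose entries are multiples of $1/k$ and sum to at most $6\mu$. Its support has at most $6k\mu=o(n)$ nodes. For $j$ outside the support, the variables $\varphi_j(\tilde g)$ are independent and lie in $[0,M/\mu]$.

For $t\le M$, replace the indicators of the events $c_{ij}\le t/\mu$, for $i$ in the support, by Poisson variables of mean $t/\mu$. The total variation error is at most $6k\mu(M/\mu)^2=o(1)$. Hence each of these $\varphi_j(\tilde g)$ has mean $(\Psi_M(\nu^{\tilde g})+o(1))/\mu$.

By Hoeffding's inequality, their sum falls $\eta\tau$ below its mean with probability $e^{-\Omega(\eta^2n)}$. There are only $e^{O(\mu\log\tau)}=e^{o(n)}$ vectors $\tilde g$. So whp all of them satisfy
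$$\sum_j\varphi_j(\tilde g)\ge\tau\big(\Psi_M(\nu^{\tilde g})-o(1)\big). \tag{9}$$

Now fix costs for which (9) holds, and take any $g$ as in the statement. Round each $g_i$ independently to a neighboring multiple $\tilde g_i$ of $1/k$, preserving its mean. A partial sum $G$ of the $g_i$ becomes a variable $\tilde G$ with mean $G$ and variance at most $G/k$. Therefore
$$\mathbb E(1-\tilde G)_+\le(1-G)_++\sqrt{2/k}.$$
For $G\le2$ this follows from the Cauchy–Schwarz inequality. For $G>2$, Chebyshev's inequality gives $\mathbb P(\tilde G<1)\le2/k$.

Thus rounding raises $\sum_j\varphi_j$ by at most $(1+o(1))\tau M\sqrt{2/k}$ in expectation. Also, $\mu\nu_a^{\tilde g}$ is a sum of independent indicators with mean $\mu\nu_a^g=O(\mu)$. So with probability $1-o(1)$, uniformly in $g$, we have $\nu^{\tilde g}=\nu^g+o(1)$ and $\sum_i\tilde g_i\le6\mu$. For these outcomes (9) applies. Since $\varphi_j\ge0$ and $\Psi_M$ is bounded and Lipschitz, taking expectations over the rounding proves the lemma. □

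### 3.4 Combining the layers

**Proposition 1** *Let $\sigma$ be the indicator of the root and fix $\eta>0$. Whp, every covering pair $(\sigma,x)$ has $cx\ge(J^*-\eta)\tau$.*

*Proof* Take a small $\varepsilon\le1/4$. Choose $M\ge8$ with $16e^{-M/16}\le\varepsilon$, then $k$ with $M\sqrt{2/k}\le\varepsilon$, and put $L=5k$. We may assume $cx\le2\tau$. Write $\nu=\nu^g$ and $m=\int\nu$.

Lemma 2 with $p\equiv1$ gives $\tau m\le3\tau+\tau+o(1)$. So $m\le5$, and $\nu\le L$. By (7) and Lemma 3,
$$c^-x\ge\tau\big(\Psi_M(\nu)-\varepsilon-o(1)\big).$$
If $m<1/8$, then (8) gives $\Psi_M(\nu)\ge4$, contrary to $cx\le2\tau$. Hence $m\ge1/8$, and (8) gives $\Psi(\nu)-\Psi_M(\nu)\le\varepsilon$. So far we have used only $\sum_i\sigma_i\le2$, and we have shown
$$1/8\le m\le5,\qquad c^-x\ge\tau\big(\Psi(\nu)-2\varepsilon-o(1)\big). \tag{10}$$

Now apply Lemma 2 with $p=\max(\nu^{1/K},1/L)$. This function is constant on cells, so
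$$(1+2\varepsilon)c^+x\ge\tau\int_0^1\Big(p\nu-\frac{p^{K+1}}{K+1}\Big)-o(1)\ge\tau\Big(\frac1q\int_0^1\nu^q-\frac1{L^2}\Big)-o(1).$$
Together with (10), this gives $(1+2\varepsilon)cx\ge\tau(J(\nu)-3\varepsilon-o(1))$. The claim follows for small enough $\varepsilon$. □

## 4 A fractional solution on the layered graph

In this section the costs are exponential. Fix a nonzero $k$-profile $\nu$ and $0<\varepsilon\le1/4$. We superimpose $k$ nested greedy trees. Greedy trees and the splitting of exponential costs are both used in [2] for the integer problem.

Write
$$c_{ij}=\min\big(c'_{\{i,j\}},\,c''_{(i,j)},\,c''_{(j,i)}\big),$$
where the three variables are independent exponentials of rates $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$.

*The first $H-1$ layers.* Put $\delta_h^a=\lceil d_h(\nu_a^{1/K})\rceil$. Grow a tree $T_1$ from the root as follows. For $h=1,\dots,H-1$, each node of depth $h-1$ in turn adopts the $\delta_h^1$ nodes outside the current tree that are nearest to it under $c'$. Let $T_a$ be the subtree in which every node of depth $h-1$ keeps only its $\delta^a_h$ nearest children.

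For $j\ne0$, let the weight $w_j$ be the fraction of the trees $T_1,\dots,T_k$ that contain $j$. The tree arc entering $j$, if there is one, gets the value $w_j$.

We call the nodes of depth $H-1$ *hubs*. A *branch* is the subtree of $T_1$ at a child of the root, together with its root arc. All branches have the same shape. By (3), their number is
$$\beta=\Theta\big(\sqrt{n\tau/K}\big),\qquad\text{so}\qquad\beta=\Omega\big(\sqrt{n/\log n}\big)\ \text{ and }\ \beta=O(n^{2/3}). \tag{11}$$

*The last layer.* The *access cost* from a hub $i$ to a node $j\ne0$ is $c'_{\{i,j\}}$ if $j\notin T_1$, and $c''_{(i,j)}$ otherwise. Node $j$ starts with demand $1-w_j$. It scans the hubs by increasing access cost, skipping its own branch and every branch that it has already used. At a hub $i$, it sets $x_{ij}$ to the minimum of $w_i$ and its remaining demand. The demand is met after at most $k$ hubs. Call the resulting vector $x^*$.

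**Proposition 2** *For large $n$, the vector $x^*$ satisfies (1) and all three models. Moreover*
$$\mathbb E\,cx^*\le(1+o(1))\,\frac{\tau J(\nu)}{1-2\varepsilon}.$$

*Proof* Equations (1) hold by construction. Assign a tree arc to the layer given by the depth of its head, and an arc leaving a hub to layer $H$. To reach $j$, send $w_j$ along its own tree path, and send $x^*_{ij}$ through each of its hubs $i$. These paths use different branches, and weights do not increase along a tree path. So they form a unit flow within the capacities, which proves feasibility for all three models.

If $\nu_a>0$, then $\sum_h1/d_h(\nu_a^{1/K})=o(1)$, so rounding the degrees changes the following quantities only by a factor $1+o(1)$. By (3), $T_a$ has $(1+o(1))\nu_a\mu$ hubs, and $T_1$ has $O(\mu)=o(n)$ nodes.

When a node chooses its children, none of the edges that it inspects has been inspected before. Its $l$th child therefore has conditional expected cost $(1+o(1))\,l/((1-2\varepsilon)n)$ under $c'$. Up to the factor $(1+o(1))/(1-2\varepsilon)$, layer $h$ of $T_a$ has expected cost
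$$d_1\cdots d_{h-1}\,\frac{d_h^2}{2n}=2^{h-1}\frac{d_0}n,\qquad\text{where }p=\nu_a^{1/K}.$$
The sum over $h<H$ is $Kd_0/n=\tau\nu_a^q/q$. Averaging over $a$ gives the first term of $J$.

Given the tree, all access costs are independent exponentials. Let $j\notin T_1$. Regard the access cost from each hub as the first point of a Poisson process of rate $1-2\varepsilon$, and give every point the weight of its hub. The total weight up to time $t/((1-2\varepsilon)\mu)$ is the process $Y_t$ of a profile $\nu+o(1)$. If the first $k$ points belong to different branches, the total access cost paid by $j$ is exactly
$$\frac1{(1-2\varepsilon)\mu}\int_0^\infty(1-Y_t)_+\,dt .$$
The opposite event has probability at most $k^2/\beta=o(1)$. In every case, $j$ pays at most the time at which $k$ different branches have appeared, and this time has second moment $O(\mu^{-2})$. By the Cauchy–Schwarz inequality, $j$ pays at most $(\Psi(\nu)+o(1))/((1-2\varepsilon)\mu)$ in expectation. Summing over $j$ gives the second term of $J$.

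Finally, each of the $O(\mu)$ nodes of $T_1$ pays $O(1/(\varepsilon\mu))$ in expectation, for a total of $o(\tau)$. □

*Proof of Theorem 1* Proposition 1 gives the lower bound. For the upper bound, we may pass to subsequences and assume that $H$ is constant or tends to infinity.

For every $\delta>0$, we can choose $\nu$ and $\varepsilon$, independent of $n$, so that $\mathbb E\,cx^*\le(J^*+\delta)\tau$ for large $n$. For constant $H$, this follows from Proposition 2 and the definition of $J^*$. If $H\to\infty$, then $J^*\to\sqrt2$ by Theorem 2. In that case we use the $k$-profile $(k/\sqrt2,0,\dots,0)$ with $k$ large, for which $J\to(2+1/k)/\sqrt2$.

Proposition 1 applies to $x^*$, so $\mathbb E(cx^*/\tau-J^*)_+\le\delta+o(1)$. Therefore, for every $\eta>0$,
$$\mathbb P\big(cx^*>(J^*+\eta)\tau\big)\le\delta/\eta+o(1). \tag{12}$$
Since $z\le cx^*$ and $\delta$ is arbitrary, $z/\tau-J^*\to0$ in probability. The statement on the ratio follows from (2). □

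## 5 The size of branch-and-bound trees

By a branch-and-bound tree we mean a finite binary tree in which every inner node is split into the cases $x_e=0$ and $x_e=1$, for some arc $e$. At every leaf, the Hop-Cut relaxation with (1) and the accumulated fixings must be infeasible or have value at least OPT. The choice of arcs may depend on the costs in any way. The jump-cut and circular inequalities of [8] are implied by Hop-Cut, so adding them changes nothing.

**Theorem 3** *Let $H$ be short and fix $0<\alpha<1/4$. Whp, every branch-and-bound tree has at least $2^{n^\alpha}$ leaves.*

*Proof* We count leaves as in the Prover–Delayer game of Pudlák and Impagliazzo [10]. Since $\gamma_H\ge\gamma_2>1$, (2) and (12) give an absolute constant $\eta>0$ with the following property. By the choice of $\nu$ and $\varepsilon$, the limiting probability of the event
$$cx^*\le\mathrm{OPT}-\eta\tau \tag{13}$$
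can be made arbitrarily close to 1. It suffices to prove the claim on this event.

Put $s=\lceil n^\alpha\rceil$ and $\theta=s\log n/\mu$. By (11) and Chernoff bounds, the following statements hold whp.

(a) Every node $j\ne0$ has at least $2s+k$ branches, other than its own, that contain a hub of access cost at most $\theta$. Indeed, the number of such branches is binomial with mean $\Omega(s\log n)$.

(b) Every branch contains or serves $O(n/\beta)$ nodes. Indeed, given the tree, the nodes outside a branch use it independently, each with probability at most $k/(\beta-1)$.

(c) Every tree arc costs $O(\beta/n)$. Indeed, it is among the $\beta$ cheapest of at least $n/2$ previously uninspected edges.

We walk down a branch-and-bound tree while maintaining a set of *dead* branches and a set of *frozen* arcs, both initially empty. A node of the graph is frozen if it is the head of a frozen arc. An arc is *live* in either of two cases:

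- It is a tree arc of a surviving branch.
- It leads from a hub of a surviving branch to an unfrozen node $j\ne0$ outside that branch, with access cost at most $\theta$.

In both cases we say that the arc belongs to that branch. When the branch-and-bound tree splits on $e=(i,j)$, we proceed as follows.

1. If $e$ is frozen, we follow $x_e=1$.
2. If $e$ is neither frozen nor live, we follow $x_e=0$.
3. If $e$ is live, we *fork* and follow both children. In both, we kill the branch to which $e$ belongs, and the branch containing $j$ if there is one. In the child $x_e=1$, we also freeze $e$ and the tree path from 0 to $i$.

No frozen node lies in a surviving branch. Hence the frozen arcs form paths from the root, with at most $H$ arcs each, that share only the root. The set of live arcs only shrinks, and only live arcs become frozen. Thus every arc fixed to 1 is frozen, and no arc fixed to 0 is live or frozen.

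Consider a subproblem reached after at most $s$ forks, so that at most $2s$ branches are dead. Give the frozen arcs the value 1, and keep the values of the tree arcs in surviving branches. Let every unfrozen node $j\ne0$ repeat its scan over the surviving branches, with $w_j$ replaced by 0 if its own branch is dead. By (a), these scans use only live arcs. The resulting vector respects all fixings, and it is feasible by the argument of Proposition 2.

An unfrozen node changes its hubs only if it lay in a dead branch or used one. By (a), (b) and (c), the cost exceeds $cx^*$ by at most
$$O\Big(\frac{sn}\beta\,\theta\Big)+s\Big(\theta+O\Big(\frac{H\beta}n\Big)\Big)=O\Big(\tau\,\frac{s^2\log n}\beta\Big)+o(1)=o(\tau).$$
By (13), the subproblem is not a leaf. So every walk forks at least $s$ times, and the tree has at least $2^s$ leaves. □

## 6 The diameter-constrained problem

Consider the DMSTP on $V$, with arcs entering 0 now allowed. Write $D=2H+r-1$, where $r\in\{1,2\}$ is the number of central nodes.

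The model of [8] has layers $0,\dots,H$. A dummy root is joined to the nodes $(j,0)$ by free arcs of total value 1. For odd $D$, there are also arcs from $(i,0)$ to $(j,-1)$, of cost $c_{ij}$ and total value 1, and free arcs from $(j,-1)$ to $(j,0)$. Let $z_D$ be the value of the relaxation and $\mathrm{OPT}_D$ the optimum. By [2, Theorem 1.6], if $H$ is short, then whp
$$\mathrm{OPT}_D=(1+o(1))\,r^{-1/(2K+1)}(1+1/q)\,\tau. \tag{14}$$

**Theorem 4** *Let $D\ge4$ be such that $H=\lfloor D/2\rfloor$ is short. Then whp*
$$\gamma_H-o(1)\le\frac{\mathrm{OPT}_D}{z_D}\le2^{(K+1)/(2K+1)}+o(1).$$
*In particular, if also $D\to\infty$, the ratio tends to $\sqrt2$ in probability.*

*Proof* We use the scaling rule $\Psi(t\nu)=\Psi(\nu)/t$ and the identity
$$\min_{t>0}\Big(\frac{At^q}q+\frac Bt\Big)=\Big(1+\frac1q\Big)\big(A^KB^{K+1}\big)^{1/(2K+1)},\qquad A,B>0. \tag{15}$$

*Upper bound on $z_D$.* For even $D$, place the center at 0 and apply Theorem 1.

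For odd $D$, fix the central edge $\{0,1\}$, whose cost is $o(\tau)$ whp. In Sect. 4, grow trees from both of its ends, with $\nu_a^{1/K}$ replaced by $(\nu_a/2)^{1/K}$. In Proposition 1, let $\sigma$ be the indicator of $\{0,1\}$ and make the same replacement in $p$. In both proofs, the only effect is to multiply the first term of $J$ by $2^{-1/K}$. By (15), this multiplies its infimum by $2^{-1/(2K+1)}$.

The argument for (12) now gives $z_D\le(r^{-1/(2K+1)}J^*+o(1))\tau$ whp. With (14), this is the left inequality.

*Lower bound on $z_D$.* Take a solution of the relaxation, and let $x_{ij}$ be the total value of the copies of $(i,j)$ that enter layers $1,\dots,H$. Let $\sigma_j$ be the value of the arc from the dummy root to $(j,0)$ plus the total value entering $(j,-1)$, truncated at 1. Then $\sum_j\sigma_j\le r$.

A unit flow along paths sends at most $\sigma_j$ through $(j,0)$. After its last visit to layer 0, each path projects to a walk with at most $H$ arcs. Hence $(\sigma,x)$ is covering.

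We may assume $cx\le2\tau$, so (10) holds. By (8), $\Psi(\nu)\ge1/(2m)$. Apply Lemma 2 with the constant function $p=(m/r)^{1/K}$, which is admissible by (10). We obtain
$$(1+2\varepsilon)\,cx\ge\tau\Big(\frac{r^{-1/K}m^q}q+\frac1{2m}-2\varepsilon-o(1)\Big).$$
Since $\varepsilon$ is arbitrary, (15) and (14) give the right inequality. □

## 7 Conclusion

For independent uniform or exponential costs and a short hop limit, the layered graph bound is asymptotically a factor $\gamma_H$ below the optimum. Branching on arcs needs at least $2^{n^{1/4-o(1)}}$ subproblems to close this gap. In the same setting, all the inequalities projected from the layered graph together improve the Jump bound only by a factor $1+o(1)$. These statements are asymptotic, and their governing parameter $n^{1/(2^H-1)}$ grows slowly. It is below 2 in all the random HMSTP tests of [8].

Three questions remain open. We have not determined the gap in the window $H=\log_2\log n+O(1)$, where it falls from $\sqrt2$ to 1. We have no closed form for $\gamma_H$. Finally, for fixed $D$, Theorem 4 does not decide whether a fractional center makes the gap larger than $\gamma_{\lfloor D/2\rfloor}$.

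## Appendix A: Proof of Theorem 2

Optimizing the scale of a profile by (15) gives
$$\gamma_H^{-(2K+1)}=\inf_{\nu\ne0}\Big(\int_0^1\nu^q\Big)^K\Psi(\nu)^{K+1}. \tag{16}$$

To bound the infimum from below, let $f(w)=(1-w)_+^2/2$. A jump of size $v$ from the state $w$ lowers $f$ by $\int_0^v(1-w-y)_+\,dy$, and jumps larger than $y$ occur at rate $\nu(y)$. Almost surely, $f(Y_t)$ decreases from $1/2$ to 0. Therefore
$$\frac12=\int_0^\infty\mathbb E\int_0^1(1-Y_t-y)_+\,\nu(y)\,dy\,dt .$$
We have $(1-w-y)_+\le(1-w)_+(1-y)$ for $w\ge0$ and $0\le y\le1$. The exponent conjugate to $q$ is $K+1$, so Hölder's inequality gives
$$\frac12\le\Psi(\nu)\int_0^1(1-y)\nu(y)\,dy\le\Psi(\nu)\Big(\int_0^1\nu^q\Big)^{1/q}(K+2)^{-1/(K+1)} .$$
Raising this to the power $K+1$ shows that the infimum in (16) is at least $(K+2)/2^{K+1}$.

To bound it from above, take $\nu_a=\rho^{a-1}$ with $\rho=e^{-2K/k}$. Jumps then occur at total rate 1, and their sizes are geometric, truncated at 1. By memorylessness, the process visits each of the states $1/k,\dots,(k-1)/k$ with probability $1-\rho$. Hence, as $k\to\infty$,
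$$\Psi(\nu)=1+(1-\rho)\frac{k-1}2\to K+1,\qquad\int_0^1\nu^q\to\frac{1-e^{-2K-2}}{2(K+1)} .$$
The infimum is therefore at most $(1-e^{-2K-2})^K(K+1)/2^K$, which is strictly less than $(K+1)/2^K$. This proves both bounds, and in particular $\gamma_2>1$.

Since $K+1=2^{H-1}$, the bounds imply
$$\frac12-\frac{H-1/2}{2^H-1}<\log_2\gamma_H<\frac12-\frac{H-3/2}{2^H-1}.$$
Thus $\gamma_H\to\sqrt2$. For $H\ge4$ we have $2(H-3/2)\ge H+1/2$, so the upper bound for $H$ lies below the lower bound for $H+1$. The inequalities $\gamma_2<\gamma_3<\gamma_4$ follow from Table 1. □
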